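# Peer Offloading with Delayed Feedback: Optimal Regret at High Confidence, and the Cost of Delay in Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fog node that offloads tasks to $K$ peers learns the latency of each choice only after a delay. Yang et al. model this as an adversarial bandit and bound the regret by $O(\sqrt{(KT+D)\ln(K/\delta)})$ with probability $1-\delta$, where $T$ is the horizon and $D$ is the total delay. We show that the confidence level need not multiply the delay, and we determine the optimal high-probability regret. For every delay sequence $d$, small $\delta$ and large $T$, it is of order $\sqrt{KT\ln(1/\delta)}+\Gamma_{\ln K}(d)$ against oblivious losses and $\sqrt{KT\ln(K/\delta)}+\Gamma_{\ln K}(d)$ against adaptive losses. Here $\Gamma$ is an explicit measure of how waiting periods overlap, and it does not involve $\delta$. Our policy does not know the delays and tolerates delays that react to its choices. It also tracks a best peer that changes $N-1$ times. The delay term is then $\Gamma_{N\ln K}(d)$, which we prove optimal for every $N$ and $d$.

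## I. Introduction

In fog computing, an overloaded fog node (FN) can hand tasks to its neighbors. Their queues and channels are hidden, so the FN must learn where to send work. The outcome of a task is known only when the task finishes. The waiting time depends on the chosen peer, and the best peer changes as traffic shifts. Latency-critical services also need guarantees that fail with very small probability.

### A. Prior Work

Yang et al. [1] proposed the DEB algorithm for this problem. Their main theorem states a regret bound of order $\sqrt{(KT+D)\ln(K/\delta)}$, plus additive terms, with probability $1-\delta$. It assumes a cap on the delays and a step size tuned with $D$.

In expectation, Zimmert and Seldin [2], building on [3], [4], obtained
$$O\Big(\sqrt{KT}+\min_S\Big\{|S|+\sqrt{\textstyle\ln K\sum_{t\notin S}d_t}\Big\}\Big)$$
for oblivious losses and delays, where $S$ is a set of skipped tasks. This bound is tight for nonincreasing delays [5].

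The strongest high-probability results we know are those of György and Joulani [6], also for the oblivious case. Tuned to $\delta$, their bound is $O(\sqrt{(KT+D)\ln(K/\delta)}+d_{\max}\ln(1/\delta))$, and a skipping variant removes the maximal delay $d_{\max}$. In both [1] and [6], the delay term grows with $\ln(1/\delta)$.

Without delay, the optimal high-probability regret is $\sqrt{KT\ln(1/\delta)}$ for oblivious losses [7], [8] and $\sqrt{KT\ln(K/\delta)}$ for adaptive losses [9], [10]. High-probability tracking bounds without delay appear in [7], [9].

Gatmiry and Schneider [11] studied full information with a feedback pattern known in advance. For two actions, they showed that a convex program gives the optimal regret against a fixed action for each delay sequence. Our $\Gamma$ is a truncated form of their dual program, and our lower bound extends their Brownian construction.

### B. Contribution and Organization

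- We give a high-probability bound whose delay term is free of $\delta$. It holds for unknown, unbounded, choice-dependent delays and adaptive losses (Theorem 1).
- Against the best fixed peer, the bound is optimal up to an absolute constant, jointly in $K$, $T$, $\delta$ and the whole delay sequence (Corollary 1).
- The bound extends to a changing best peer, and its delay term remains optimal (Theorem 2).
- For several offloading FNs, we obtain finite-time equilibrium guarantees (Theorem 3).

Section II sets up the model. Sections III and IV treat one agent and several agents, Section V works through examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Network Model

A task FN has $K\ge2$ service FNs. In slot $t=1,\dots,T$, the environment fixes normalized latencies $l_t\in[0,1]^K$, possibly as a function of the entire past. The task FN then draws a peer $A_t$ from a distribution $p_t$ in the simplex $\Delta$ and incurs $l_t(A_t)$. Losses are *oblivious* if they are all fixed in advance. We write $\mathbb E_t$ for expectation given everything before the draw of $A_t$, including $l_t$.

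### B. Feedback Model

At the end of each slot, the environment releases any set of pending tasks, having seen all choices so far. The pair $(s,l_s(A_s))$ arrives at the end of slot $s+d_s$. Feedback after slot $T$ affects no decision, so we assume $s+d_s\le T$. The *waiting period* of task $s$ is $I_s=\{s,\dots,s+d_s\}$.

An *envelope* is a deterministic sequence $\bar d$ with $d_t\le\bar d_t\le T-t$ almost surely. Fixed delays are their own envelope. If each peer has its own fixed delays, their slotwise maximum is an envelope. The task FN knows neither $d$ nor $\bar d$.

### C. Problem Formulation

Let $1\le N\le T$, and let $\Pi_N$ be the set of peer sequences $\pi=(\pi_1,\dots,\pi_T)$ with at most $N-1$ switches. On the realized losses, define
$$R(\pi)=\sum_{t=1}^T\big(l_t(A_t)-l_t(\pi_t)\big),\qquad R_N=\max_{\pi\in\Pi_N}R(\pi).$$
The regret of [1] is $R_1$. Put
$$\kappa=N\ln K,\qquad \lambda=\kappa+(N-1)\ln\frac{eT}{N-1},$$
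with $\lambda=\kappa=\ln K$ when $N=1$. Then $|\Pi_N|\le K^N\binom{T-1}{N-1}\le e^\lambda$.

## III. Single-Agent Setting

### A. Measuring Delay in the Adversarial Bandit

We use two quantities:
$$\Gamma_\kappa(d)=\max_{\mu}\sum_{t=1}^T\min\Big\{1,\sqrt{\kappa\,\mu(I_t)}\Big\},\qquad 
\Sigma_\lambda(d)=\min_{S}\Big\{|S|+\sqrt{\textstyle\lambda\sum_{t\notin S}d_t}\Big\}.$$
Here $\mu$ ranges over probability measures on the slots, and $S$ over sets of tasks. The second is the skipping bound of [2], and is at most $\sqrt{\lambda D}$. The first is large only when many waiting periods cover the same slots.

### B. Proposed Reservation Based Algorithm

Each pending task reserves part of the curvature of a regularizer. The reservation pays for any movement of $p_t$ before the feedback arrives. When curvature becomes scarce, reservations shrink and the affected tasks are charged more.

The design draws on implicit exploration [9], hybrid regularization and skipping [2], [4], and the sharing of regularization among pending rounds [12], [13]. The regularizer's weight follows the accumulated charges, as in AdaHedge [14]. Charges are raised in the style of online primal-dual methods [15].

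The inputs are $K,T,N$ and a confidence parameter $L\ge1$. If $N\ge2$, we require $L\ge\lambda$. Set $\beta=\sqrt{L/(KT)}$ and
$$\rho(x)=\frac1{\kappa(x+1/K)}+\frac1{\lambda x}+\frac{\mathbb 1\{N=1\}}{\sqrt K\,x^{3/2}},\qquad c(x)=\frac1{x^2\rho(x)}.$$
Choose $\phi$ with $\phi''=\rho$, and define
$$\psi(p)=\sum_i\phi(p(i)+\beta)-K\phi(1/K+\beta).$$
By Jensen's inequality, $\psi\ge0$ on $\Delta$.

Let $r(q)=2^{\lceil\log_2(q+\beta)\rceil}$, and let $e_i$ be the $i$th unit vector. For task $s$, put
$$v_s=p_s(A_s)+\beta,\qquad r_s=r(p_s(A_s)),\qquad c_s=c(r_s),\qquad \tilde l_s=\frac{l_s(A_s)}{v_s}e_{A_s}.$$
Its *class* is $b_s=(A_s,r_s)$.

Every dispatched task carries a *charge* $z_s\in(0,1]$. At all times, the *budget* is $B=1+\sum_sz_s$, summed over all dispatched tasks. The *load* of a class is $\sum c_s/z_s$ over its active tasks. The reservation of task $s$ is
$$h_s(p)=\max_{0\le a\le1}\Big\{a\,\frac{p_s(A_s)-p(A_s)}{v_s}-\frac{z_sa^2}{4}\Big\}.\tag{1}$$
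Let $P_t$ and $B_t$ be the active set and the budget at the start of slot $t$. With the charges of that moment, define
$$\Psi_t=24B_t\,\psi-\sum_{s\in P_t}h_s .$$

**Algorithm 1: Reservation Based (RB) Algorithm.** Start with $p_1$ uniform and no active task. In slot $t$:

1. Offload to $A_t\sim p_t$.
2. Activate task $t$ with charge $z_t=\min\{1,c_t/B_t\}$.
3. While the load of class $b_t$ exceeds $B$, raise the charges of its active tasks continuously at rates $\dot z_s=c_s/z_s$. In Steps 2 and 3, a task whose charge reaches 1 is *dropped*: it is deactivated and its feedback is ignored.
4. Let $\mathcal L_t$ be the set of active tasks whose feedback arrives in this slot. Deactivate them.
5. Set
$$p_{t+1}=\arg\min_{p\in\Delta}\Big\{\Psi_{t+1}(p)+\Big\langle\sum_{s\in\mathcal L_t}\tilde l_s-\nabla\Psi_t(p_t),\,p\Big\rangle\Big\}.$$

Step 3 is a search over one scalar $y\ge0$, with $z_s\mapsto\min\{1,\sqrt{z_s^2+2c_sy}\}$. It stops because the load is eventually zero. Step 5 is a separable strictly convex problem, as Appendix A shows.

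### C. Performance Analysis

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every environment, every envelope $\bar d$ and every fixed $\pi\in\Pi_N$, with probability at least $1-4e^{-L}$, Algorithm 1 satisfies*
$$R(\pi)\le C\Big(\sqrt{KTL}+\min\big\{\Gamma_\kappa(\bar d),\ \Sigma_\lambda(d)\big\}\Big),\tag{2}$$
*where $d$ is the realized delay sequence. In particular, the right side of (2) bounds $R_N$ with probability at least $1-\delta$ if $L=\lambda+\ln(4/\delta)$. For $N=1$ and oblivious losses, $L=\ln(4/\delta)$ suffices.*

*Proof.* See Appendix A. ∎

For $N=1$, even the weak consequence $R_1=O(\sqrt{KT\ln(K/\delta)}+\sqrt{D\ln K})$ improves the order of the bound in [1]. The next theorem shows that $\Gamma_\kappa$ cannot be improved for any delay sequence.

**Theorem 2.** *There are absolute constants $\gamma,\delta_0>0$ with the following property. Fix $K,T,N$, a delay sequence $d$ and any policy. The policy may know $d$ and may observe the whole vector $l_s$ at the end of slot $s+d_s$. Then some oblivious loss sequence gives*
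$$\Pr\big(R_N\ge\gamma\,\Gamma_{N\ln K}(d)\big)\ge\delta_0 .$$

*Proof.* See Appendix B. ∎

Let $\mathcal R^*(\delta,d)$ be the infimum of those $x$ for which some policy ensures $\Pr(R_1>x)\le\delta$ against all losses of a given type, under the fixed delays $d$.

**Corollary 1.** *Let $\delta$ be below an absolute constant, and let $T$ exceed a fixed polynomial in $K$ and $\ln(1/\delta)$. For every $d$, with absolute implied constants,*
$$\mathcal R^*(\delta,d)=\begin{cases}\Theta\big(\sqrt{KT\ln(1/\delta)}+\Gamma_{\ln K}(d)\big)&\text{for oblivious losses},\\[2pt] \Theta\big(\sqrt{KT\ln(K/\delta)}+\Gamma_{\ln K}(d)\big)&\text{for adaptive losses}.\end{cases}$$
*Algorithm 1 attains both rates without knowing $d$.*

*Proof.* See Appendix B. ∎

## IV. Multi-Agent Setting

### A. Problem Formulation

Now $V$ task FNs choose peers simultaneously, with independent randomness. Agent $v$ pays $U_v(a)\in[0,1]$ when the joint choice is $a$. Each agent has its own delays $d^v$, which may depend on collisions, and an envelope $\bar d^v$.

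### B. Equilibrium Formulation

A distribution over joint choices is an *$\epsilon$-coarse correlated equilibrium* if no agent saves more than $\epsilon$ in expectation by always using one fixed peer. In the two-agent zero-sum case, $U_1=U$ and $U_2=1-U$, and we extend $U$ bilinearly. A pair $(p,q)$ is an *$\epsilon$-Nash equilibrium* if $\max_jU(p,j)-\min_iU(i,q)\le\epsilon$.

**Theorem 3.** *Let every agent run Algorithm 1 with $N=1$ and $L=\ln(5VK/\delta)$. Put*
$$\epsilon=\frac CT\Big(\sqrt{KTL}+\max_v\min\big\{\Gamma_{\ln K}(\bar d^v),\Sigma_{\ln K}(d^v)\big\}\Big).$$
*With probability at least $1-\delta$, the empirical distribution of joint choices is an $\epsilon$-coarse correlated equilibrium and, in the zero-sum case, the time averages of the two mixed strategies form a $3\epsilon$-Nash equilibrium.*

*Proof.* See Appendix C. ∎

## V. Worked Examples

These comparisons are analytical, and concern orders of growth.

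*High confidence.* Let every delay be $n<T$, truncated at the horizon. Then
$$\Gamma_\kappa=\Theta\big(\min\{T,\sqrt{\kappa(n+1)T}\}\big).$$
The uniform $\mu$ gives the lower bound. Lemma 1(ii) below, with $w_t=1/(n+1)$, gives the upper bound. For $K=2$ and $n=\ln(1/\delta)=\sqrt T$, the bounds quoted from [1] and [6] are linear in $T$. Theorem 1 gives $O(T^{3/4})$, the order of the optimal expected regret.

*Tracking.* For the same constant delays, suppose $K(\lambda+\ln(4/\delta))\le\kappa(n+1)\le T$ and $\delta<\delta_0$. Theorems 1 and 2 show that the optimal $R_N$ at confidence $1-\delta$ is $\Theta(\sqrt{N(n+1)T\ln K})$. No factor $\ln T$ appears.

*Occasional slow tasks.* Let $K=2$, $N=1$ and $T=m^3$. Every $m$th task has delay $m^2$, truncated at the horizon, and the others have none. At least $m^2-m$ tasks have the full delay. Any $S$ contains half of them or omits half of them, so $\Sigma_\lambda=\Omega(T^{2/3})$. However, at most $m+1$ slow tasks cover any slot. Lemma 1(ii), with weights $1/2$ for fast tasks and $1/(2m+2)$ for slow ones, gives $\Gamma_\kappa=O(\sqrt T)$. Thus, at constant confidence, Theorem 1 gives $\sqrt T$ where the bounds of [1], [2], [6] give at best $T^{2/3}$.

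## VI. Conclusions

Confidence and delay contribute separately to the regret of peer offloading. Against a fixed peer, we determined both contributions up to constants for every delay sequence. Against a changing peer, we determined the delay contribution, but did not prove that the term $\sqrt{KT\lambda}$ is necessary. The algorithm needs $T$, $N$ and $\delta$ as inputs, and our constant $C$ is large and has not been optimized.

## Appendix A: Proof of Theorem 1

Let $M_0=\sqrt{KTL}$. If $KL>T$, then $M_0>T$ and (2) is trivial. So assume $KL\le T$, which gives $\beta\le1/K$ and $M_0\ge2L$.

Put $\omega(x)=x+1/K$. For $x>0$ and $p\in\Delta$,
$$xc(x)\le\lambda,\qquad x^2c(x)\le\kappa\,\omega(x),\qquad xc(x)\le KL\,\omega(x),\qquad \sum_i\omega\big(r(p(i))\big)\le5.\tag{3}$$
The first two follow from the definition of $\rho$. For the third, use $xc(x)\le\sqrt{Kx}\le1+Kx$ if $N=1$, and $\lambda\le L$ otherwise. The fourth follows from $r(q)\le2(q+\beta)$. We also use $q\le r(q)$.

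Lemma 2 bounds the estimated regret by the final budget. Lemma 3 compares that budget with an offline allocation, and Lemmas 4 and 5 bound the offline cost. We begin with a dual description of $\Gamma$.

Call a set $S$ with positive weights $(w_t)_{t\notin S}$ *feasible for $d$* if $\sum_{t\notin S:\,u\in I_t}w_t\le1$ for every slot $u$.

**Lemma 1.** *Write $\Gamma=\Gamma_\kappa(d)$.*

*(i) Some feasible $(S,w)$ has $|S|\le\Gamma$ and $\kappa\sum_{t\notin S}1/w_t\le\Gamma^2$.*

*(ii) Every feasible $(S,w)$ has $\Gamma\le|S|+\sqrt{\kappa\sum_{t\notin S}1/w_t}$.*

*Moreover, a maximizing $\mu$ has $\mu(I_t)>0$ for all $t$.*

*Proof.* Let $\mu$ be a maximizer. Add mass $\varepsilon$ at slot $u$. Renormalizing shows that the objective of the enlarged measure is at most $\sqrt{1+\varepsilon}\,\Gamma$. If $\mu(I_t)=0$, the choice $u=t$ would gain $\sqrt{\kappa\varepsilon}$, which is impossible for small $\varepsilon$.

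Let $S=\{t:\kappa\mu(I_t)\ge1\}$, so that $|S|\le\Gamma$. Differentiating at $\varepsilon=0$ gives
$$\sum_{t\notin S:\,u\in I_t}\sqrt{\kappa/\mu(I_t)}\le\Gamma.$$
Hence $w_t=\sqrt{\kappa/\mu(I_t)}/\Gamma$ is feasible, and $\kappa\sum_{t\notin S}1/w_t=\Gamma\sum_{t\notin S}\sqrt{\kappa\mu(I_t)}\le\Gamma^2$.

For (ii), feasibility gives $\sum_{t\notin S}w_t\mu(I_t)\le1$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *On every sample path and for every $\pi\in\Pi_N$,*
$$\sum_s\langle\tilde l_s,p_s-e_{\pi_s}\rangle\le553\,B_{T+1}.$$

*Proof. Convexity.* View $h_s$ as a function of $x=p(A_s)+\beta$. It is nonnegative, continuously differentiable and nonincreasing in $z_s$. Its value and derivative vanish at $x=v_s$, and its derivative increases from $-1/v_s$ to $0$.

Its second derivative is $2/(z_sv_s^2)$ on the interval $(v_s(1-z_s/2),v_s)\subset(r_s/4,r_s)$, and zero outside. Since $v_s\ge r_s/2$ and $\rho$ decreases,
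$$h_s''(x)\le\frac{8c_s}{z_s}\,\rho(x)\,\mathbb 1\{r_s/4<x<r_s\}\quad\text{a.e.}$$
At the start of slot $t$, every load is at most $B_t$. Each $x$ lies in $(r/4,r)$ for at most two powers of two $r$. So, for each peer $i$,
$$\sum_{s\in P_t:A_s=i}h_s''\le16B_t\,\rho,\qquad \sum_{s\in P_t:A_s=i}\frac1{v_s}\le16B_tJ,\qquad\text{where } J=\int_{\beta/2}^2\rho .\tag{4}$$
The second inequality is the integral of the first. In particular, $\Psi_t$ is strictly convex.

Let $h_t^0$ be the reservation of task $t$ at its initial charge, or zero if the task is dropped in Step 2. Then $(h_t^0)''\le8B_t\rho$, so $\Psi_t-h_t^0$ is also convex.

*One slot.* Let $\Lambda_t(p)=\Psi_t(p_t)+\langle\nabla\Psi_t(p_t),p-p_t\rangle$. This is also the tangent of $\Psi_t-h_t^0$ at $p_t$. Charges and the budget only increase, and $\psi,h_s\ge0$. Hence, for all $p\in\Delta$,
$$\Psi_{t+1}(p)\ge\Psi_t(p)-h_t^0(p)+\sum_{s\in\mathcal L_t}h_s(p)\ge\Lambda_t(p)+\sum_{s\in\mathcal L_t}\Big(\langle\tilde l_s,p_s-p\rangle-\frac{z_s}4\Big).$$
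The sums use final charges, and the last step takes $a=l_s(A_s)$ in (1).

At $p=p_{t+1}$, the left side equals $\Lambda_{t+1}(p)$. By first-order optimality in Step 5, the affine function $\Lambda_{t+1}-\Lambda_t+\sum_{s\in\mathcal L_t}\langle\tilde l_s,\cdot\rangle$ is minimized over $\Delta$ at $p_{t+1}$. Therefore, for all $p\in\Delta$,
$$\sum_{s\in\mathcal L_t}\langle\tilde l_s,p_s-p\rangle\le\Lambda_{t+1}(p)-\Lambda_t(p)+\sum_{s\in\mathcal L_t}\frac{z_s}4 .\tag{5}$$

*Summation.* Write $B=B_{T+1}$, and sum (5) with $p=e_{\pi_t}$. There are four contributions.

(a) A dropped task contributes at most $1=z_s$ to the sum in the lemma. Dropped tasks and the terms $z_s/4$ together cost at most $B$.

(b) The endpoint terms satisfy $\Lambda_1=0$ on $\Delta$ and $\Lambda_{T+1}(e_i)\le24B\psi(e_i)$. By Taylor's formula about the uniform distribution,
$$\psi(e_i)\le\int_0^1\min\{1,Kx\}\rho(x)\,dx\le\frac{2(1+\ln K)}{\ln K}+4\le9.$$
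So the endpoints cost at most $216B$.

(c) A switch at slot $t$ leaves the term $\Lambda_t(e_{\pi_{t-1}})-\Lambda_t(e_{\pi_t})$, a difference of two coordinates of $\nabla\Psi_t(p_t)$. By (4), it is at most $24BJ+16BJ$.

(d) For $s\in\mathcal L_t$, we must replace $\pi_t$ by $\pi_s$. This costs at most $1/v_s$, and only if $A_s=\pi_t\ne\pi_s$. In that case the last switch slot $\tau\le t$ has $s\in P_\tau$ and $A_s=\pi_\tau$. By (4), the cost is at most $16BJ$ per switch.

The total is at most $217B+56(N-1)JB$. If $N\ge2$, then $L\ge\lambda\ge N-1$, and so
$$\ln(4/\beta)\le\tfrac52\ln K+\tfrac12\ln\tfrac T{N-1}\le\tfrac{3\lambda}{N-1}.$$
Thus $J\le\ln(2K+1)/\kappa+\ln(4/\beta)/\lambda\le6/(N-1)$, which proves the lemma. ∎

For $M\ge1$, let $\mathrm{OPT}(M)$ be the infimum of $|S|+\sum_{s\notin S}\zeta_s$ over sets $S$ and numbers $\zeta_s>0$ that satisfy
$$\sum_{s\notin S:\ b_s=b,\ u\in I_s}\frac{c_s}{\zeta_s}\le M\quad\text{for every class $b$ and slot $u$.}\tag{6}$$

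**Lemma 3.** *On every sample path, $B_{T+1}\le3M+2\,\mathrm{OPT}(M)$ for all $M\ge1$.*

*Proof.* Fix $(S,\zeta)$ satisfying (6), and set $\zeta_s=1$ on $S$. Let $Q=\sum_s\min\{z_s,\zeta_s\}$ over dispatched tasks. Then $Q\le|S|+\sum_{s\notin S}\zeta_s$ at all times.

When $B$ first becomes at least $2M$, it is at most $2M+1\le3M$. It suffices to show that, from then on, $Q$ grows at least half as fast as $B$.

In Step 2, the new charge is at most $\zeta_t$. This is clear for $t\in S$, and otherwise follows from $c_t/\zeta_t\le M\le B_t$. So $Q$ and $B$ increase equally.

In Step 3, $\dot B$ equals the load, which exceeds $B\ge2M$. An active task with $z_s\ge\zeta_s$ lies outside $S$ and has $t\in I_s$. By (6), such tasks contribute at most $M$ to the load. Hence $\dot Q\ge\dot B-M\ge\dot B/2$. ∎

**Lemma 4.** *Let $\Gamma=\Gamma_\kappa(\bar d)$ and $M=M_0+\Gamma$. With probability at least $1-e^{-L}$, $\mathrm{OPT}(M)\le101M$.*

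*Proof.* Let $f(b_1,\dots,b_T)$ be the value of the offline problem with the waiting periods $\bar I_s$ of $\bar d$ in place of $I_s$. It is a deterministic function on a finite set, and $\mathrm{OPT}(M)\le f$. Changing one argument changes $f$ by at most 1, because that task can be put in $S$.

*Concentration.* Define $f_T=f$ and
$$f_{t-1}(b_1,\dots,b_{t-1})=\sup_{p\in\Delta}\sum_ip(i)\,f_t\big(b_1,\dots,b_{t-1},(i,r(p(i)))\big).$$
By backward induction, each $f_t$ changes by at most 1 when one argument changes. Along the actual run, $\mathbb E_tf_t\le f_{t-1}$, and $f_t$ conditionally lies in an interval of length 1. The Azuma–Hoeffding inequality gives
$$f\le f_0+\sqrt{TL/2}\le f_0+M_0\tag{7}$$
with probability at least $1-e^{-L}$. This deviation does not involve the delays.

The number $f_0$ is the supremum of $\mathbb Ef$ over all rules that choose $p_t$ from $b_1,\dots,b_{t-1}$. Fix such a rule.

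*An offline solution.* Take $(S,w)$ from Lemma 1(i) for $\bar d$. For $t\notin S$, let $\mathcal O_t=\{s<t:s\notin S,\ t\in\bar I_s\}$. This set is deterministic, and $\sum_{s\in\mathcal O_t}w_s\le1$. Put
$$x_t=\min\Big\{1,\frac{w_t}{r_t}\Big\},\qquad Z_{t,b}=\sum_{s\in\mathcal O_t}x_s\mathbb 1\{b_s=b\},\qquad \zeta_t=\frac{c_t\,(2+Z_{t,b_t})^2}{Mx_t}.$$
To check (6), list the tasks in one of its sums as $t_1<\dots<t_n$, and let $y_k=x_{t_1}+\dots+x_{t_k}$. All earlier tasks in the list belong to $\mathcal O_{t_k}$, so $2+Z_{t_k,b}\ge1+y_k$. The sum is therefore at most
$$M\sum_k\frac{y_k-y_{k-1}}{(1+y_k)^2}\le M\int_0^\infty\frac{dy}{(1+y)^2}=M.$$

*Its expected cost.* Let
$$\xi_{t,b}=\sum_{s\in\mathcal O_t}\Big(x_s\mathbb 1\{b_s=b\}-\mathbb E_s\big[x_s\mathbb 1\{b_s=b\}\big]\Big).$$
A class $(i,r)$ has conditional probability at most $r$. So each subtracted term is at most $w_s$, and $Z_{t,b}\le1+\xi_{t,b}$. This gives $(2+Z_{t,b})^2\le18+2\xi_{t,b}^2$.

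Martingale differences are orthogonal, and $x_s^2\le w_s/r_s$. With (3),
$$\sum_{b=(i,r)}\omega(r)\,\mathbb E\,\xi_{t,b}^2\le\sum_{s\in\mathcal O_t}w_s\,\mathbb E\,\frac{\omega(r_s)}{r_s}\le5.$$
Write $r^i=r(p_t(i))$. Using $1/x_t\le1+r_t/w_t$ and (3) again,
$$\mathbb E\zeta_t\le\frac{KL+\kappa/w_t}M\ \mathbb E\sum_i\omega(r^i)\big(18+2\xi_{t,(i,r^i)}^2\big)\le\frac{100\,(KL+\kappa/w_t)}M.$$
Hence $f_0\le\Gamma+100(M_0^2+\Gamma^2)/M\le\Gamma+100M$. Combine this with (7). ∎

**Lemma 5.** *With probability at least $1-e^{-L}$, $\mathrm{OPT}(M)\le16M$ for every $M\in\{M_0,2M_0,4M_0,\dots\}$ with $M\ge\Sigma_\lambda(d)$.*

*Proof.* Fix $M$ in the grid, and let $\sigma=\sum_s\min\{1,\lambda d_s/M\}$. The set
$$O_t=\{s<t:\ t-s\le\min(d_s,M/\lambda)\}$$
is determined before $A_t$ is drawn, and $\lambda\sum_t|O_t|\le M\sigma$. Let $m_t$ count the tasks $s\in O_t$ with $A_s=A_t$, and put $X_t=\min\{1,c_t(1+2m_t)/M\}$.

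Let $S$ consist of the tasks with $d_t>M/\lambda$ or $X_t=1$. For $s\notin S$, let $n_s$ count the tasks outside $S$ in class $b_s$ whose waiting periods meet $I_s$, including $s$. Then $\zeta_s=c_sn_s/M$ satisfies (6), since each task in a sum with $n$ terms has $n_s\ge n$.

Tasks in one class have equal $c_s$. Assigning each overlapping pair to its later task gives $\sum_{s\notin S}\zeta_s\le\sum_{t\notin S}X_t$. Hence
$$\mathrm{OPT}(M)\le\sigma+\sum_tX_t.$$

By (3), $\mathbb E_tX_t\le(5KL+2\lambda|O_t|)/M$, so $\sum_t\mathbb E_tX_t\le5M+2\sigma$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{s\le t}(X_s-2\mathbb E_sX_s)$ is a supermartingale. So, with probability at least $1-e^{-M}$,
$$\mathrm{OPT}(M)\le\sigma+2(5M+2\sigma)+M=11M+5\sigma.$$
Over the grid, the failure probabilities sum to at most $2e^{-M_0}\le e^{-L}$.

Finally, suppose $M\ge\Sigma_\lambda(d)$, and let $S^*$ attain $\Sigma_\lambda(d)$. Then
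$$\sigma\le|S^*|+\frac\lambda M\sum_{t\notin S^*}d_t\le\Sigma_\lambda(d)\le M.\qquad∎$$

**Completion of the proof.** We use the implicit exploration argument of [9]. For $0\le\alpha\le2\beta$ and $p_t(i)>0$, the inequality $y/(1+y/2)\le\ln(1+y)$ for $y\ge0$ gives
$$\frac{\alpha\, l_t(i)}{p_t(i)+\beta}\le\ln\Big(1+\frac{\alpha\, l_t(i)}{p_t(i)}\Big).$$
So $\mathbb E_t\exp\langle\alpha_t,\tilde l_t\rangle\le\exp\langle\alpha_t,l_t\rangle$ for fixed $\alpha_t\in[0,2\beta]^K$. It follows that $\sum_t\langle\alpha_t,\tilde l_t-l_t\rangle\le L$ with probability at least $1-e^{-L}$.

Apply this with $\alpha_t=2\beta(1,\dots,1)$ and with $\alpha_t=2\beta e_{\pi_t}$. Together with Lemma 2,
$$\begin{aligned}R(\pi)&=\sum_t\langle\tilde l_t,p_t-e_{\pi_t}\rangle+\beta\sum_{t,i}\tilde l_t(i)+\sum_t\big(\tilde l_t(\pi_t)-l_t(\pi_t)\big)\\&\le553B_{T+1}+\beta KT+\frac L2+\frac L{2\beta}\ \le\ 553B_{T+1}+2M_0.\end{aligned}$$
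Lemmas 3–5 give $B_{T+1}\le205\big(M_0+\min\{\Gamma_\kappa(\bar d),\Sigma_\lambda(d)\}\big)$. Here Lemma 5 is used at the smallest admissible grid point, which is at most $\max\{M_0,2\Sigma_\lambda(d)\}$.

We excluded four events, each of probability at most $e^{-L}$, so (2) follows. A union bound over $\Pi_N$ gives the claim for $R_N$. For oblivious losses, the best peer is deterministic and no union bound is needed. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Construction.* Let $\mu$ attain $\Gamma=\Gamma_\kappa(d)$. Put
$$F_t=N\mu(\{1,\dots,t-1\}),\qquad m_t=\min\{1,N\mu(I_t)\},\qquad k(t)=\lfloor F_t\rfloor.$$
By Lemma 1, $m_t>0$ and $k(t)\in\{0,\dots,N-1\}$ for $t\le T$. Take independent standard Brownian motions $W_{k,i}$, and set
$$l_t(i)=\mathbb 1\big\{W_{k(t),i}(F_t+m_t)<W_{k(t),i}(F_t)\big\}.$$

Let $\mathcal G_u$ be generated by the policy's random seed and all the motions up to time $F_{u+1}$. Since $F_t+m_t\le F_{t+d_t+1}$, the vector $l_t$ is $\mathcal G_{t+d_t}$-measurable. Hence $A_t$ is $\mathcal G_{t-1}$-measurable. Also, $l_t$ is independent of $\mathcal G_{t-1}$. So $\mathbb E[l_t(A_t)\mid\mathcal G_{t-1}]=1/2$.

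*Expected regret.* Let $G_{k,i}=(W_{k,i}(k+2)-W_{k,i}(k))/\sqrt2$, and let $\pi_t^*=\arg\max_iG_{k(t),i}$. Since $k(t)$ is nondecreasing, $\pi^*\in\Pi_N$.

The increment defining $l_t(i)$ has correlation $\sqrt{m_t/2}$ with $G_{k(t),i}$. Let $\Phi$ be the standard normal distribution function and $a_t=\sqrt{m_t/(2-m_t)}$. Conditioning on the $G_{k,i}$ gives
$$\tfrac12-\mathbb E\,l_t(\pi_t^*)=\mathbb E\,\Phi\big(a_t\max_iG_{k(t),i}\big)-\tfrac12=\int_0^\infty\chi(x)\,d\Phi(a_tx),$$
where $\chi(x)=1-\Phi(x)^K-\Phi(-x)^K$.

The function $\chi$ is positive and decreasing on $[0,\infty)$. Also, $\chi(\sqrt{\ln K})\to1$ as $K\to\infty$, because $K\Phi(-\sqrt{\ln K})\to\infty$. So $\chi(\sqrt{\ln K})$ is bounded below by a positive absolute constant.

The integral is at least $\chi(\sqrt{\ln K})\big(\Phi(\sqrt{m_t\ln K/2})-\frac12\big)$. This is at least $\gamma_1\min\{1,\sqrt{\kappa\mu(I_t)}\}$ for an absolute $\gamma_1>0$. Summing over $t$,
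$$\mathbb ER(\pi^*)\ge\gamma_1\Gamma.\tag{8}$$

To turn (8) into a statement of constant probability, we need an upper tail bound. The argument is a sequential form of Finner's generalized Hölder inequality [16].

**Lemma 6.** *For $x\ge\sqrt2$, $\Pr\big(R(\pi^*)>(1+x)\Gamma\big)\le2^{1-x^2/2}$.*

*Proof.* Take $(S,w)$ from Lemma 1(i). Fix one of the at most $K^N$ sequences $\pi$ for which $\pi_t$ depends only on $k(t)$. Put $Y_t=l_t(A_t)-l_t(\pi_t)$. For $\eta>0$, define
$$H_t=\exp\Big(\frac{\eta Y_t}{w_t}-\frac{\eta^2}{2w_t^2}\Big),\qquad Q_u=\prod_{t\le u,\ t\notin S}\mathbb E[H_t\mid\mathcal G_u]^{w_t}.$$
Hoeffding's lemma gives $\mathbb E[H_t\mid\mathcal G_{t-1}]\le1$.

The factors of $Q_u$ with $t+d_t<u$ are $\mathcal G_{u-1}$-measurable. The others have $u\in I_t$, so their exponents sum to at most 1. By the conditional Hölder inequality,
$$\mathbb E[Q_u\mid\mathcal G_{u-1}]\le\prod_{t\le u,\ t\notin S}\mathbb E[H_t\mid\mathcal G_{u-1}]^{w_t}\le Q_{u-1}.$$
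Thus $\mathbb EQ_T\le1$, which gives $\mathbb E\exp(\eta\sum_{t\notin S}Y_t)\le\exp(\eta^2\Gamma^2/(2\kappa))$. Therefore
$$\Pr\Big(\sum_{t\notin S}Y_t>x\Gamma\Big)\le e^{-\kappa x^2/2}.$$
Tasks in $S$ add at most $\Gamma$. Take a union bound over the at most $e^\kappa$ sequences, and use $\kappa\ge\ln2$. ∎

By Lemma 6, some absolute constant $x_0$ satisfies $\mathbb E(R(\pi^*)-x_0\Gamma)_+\le\gamma_1\Gamma/4$. With (8),
$$\gamma_1\Gamma\le\frac{\gamma_1\Gamma}2+x_0\Gamma\,\Pr\Big(R(\pi^*)\ge\frac{\gamma_1\Gamma}2\Big)+\frac{\gamma_1\Gamma}4.$$
So $R_N\ge\gamma_1\Gamma/2$ with probability at least $\gamma_1/(4x_0)$. The losses are independent of the policy's seed, so some fixed loss sequence achieves at least this probability. This proves Theorem 2. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 1 with $\bar d=d$. A policy for fixed delays can be simulated when feedback is immediate. So the following two results, which hold for every undelayed policy, apply.

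- By [8, Theorem 1], if $\delta'<1/4$ and $T\ge32(K-1)\ln(2/\delta')$, then some oblivious losses give $R_1\ge\frac1{27}\sqrt{(K-1)T\ln(1/(4\delta'))}$ with probability at least $\delta'/2$.
- By the lower bound of [10] with $m=1$, if $\delta'$ is below a universal constant and $T$ exceeds a polynomial in $K$ and $\ln(1/\delta')$, then some adaptive losses give $R_1=\Omega(\sqrt{KT\ln(K/\delta')})$ with probability at least $\delta'$.

Use these with $\delta'=4\delta$, and use Theorem 2 with $\delta<\delta_0$. The larger of two lower bounds is at least half their sum. ∎

## Appendix C: Proof of Theorem 3

Fix an agent. Given the past, the other agents' draws in slot $t$ are independent of its own. We may therefore treat them as made first, so that they determine its vector $l_t$. The agent then faces an environment of the kind described in Section II.

Apply Theorem 1 with a union bound over agents and peers. Outside an event of probability at most $4VKe^{-L}$, every agent has regret at most $\epsilon T$. This is the first claim.

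In the zero-sum case, let $A_t\sim p_t$ and $A_t'\sim q_t$ be the two choices. Adding the two regrets gives
$$\max_j\sum_tU(A_t,j)-\min_i\sum_tU(i,A_t')\le2\epsilon T.$$
By the Azuma–Hoeffding inequality, outside an event of probability at most $2Ke^{-L}$, all $i$ and $j$ satisfy
$$\sum_tU(p_t,j)\le\sum_tU(A_t,j)+\sqrt{TL/2},\qquad \sum_tU(i,q_t)\ge\sum_tU(i,A_t')-\sqrt{TL/2}.$$
The gap of the averaged strategies is thus at most $2\epsilon+\sqrt{2L/T}\le3\epsilon$. The total failure probability is at most $5VKe^{-L}=\delta$. ∎
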